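# Rational Consensus with Coalitions and Nonuniform Crashes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair binary consensus in a synchronous system of $n$ rational agents, at most $f\le n-2$ of which crash. Halpern and Vilaça gave an $(f+1)$-round protocol that is an equilibrium against one deviator, provided that the prior on failures is symmetric and makes loss of information unlikely. We give longer protocols that need no symmetry and resist coalitions of fewer than $n-f$ agents that communicate only through the network.

With no prior at all, such a coalition cannot gain unless every agent with the opposite preference is faulty. With $T>3f+3$ rounds, its gain in probability can be held to $f/(n(T-3f-3))$, which is optimal up to a factor that tends to 2 as $T$ grows. We obtain an exact equilibrium if each agent, given the preferences and the failures of the others, survives any $f+2$ further rounds with probability at least some $\delta>0$. When $\delta\ge f/n$, this takes $4f+6$ rounds. Against one deviator, every prior with full support admits an exact equilibrium. These equilibria can be made sequential for individual deviations. Finally, some priors admit no equilibrium, and the bound on coalition size cannot be raised.

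## 1 Introduction

A consensus protocol must continue when a process falls silent. If processes are run by agents who care which value is chosen, this tolerance can be exploited. An agent can pretend to crash, or pretend that an inconvenient message never arrived.

Halpern and Vilaça [6] studied this problem for *fair* consensus, in which each nonfaulty agent contributes at least $1/n$ to the probability of its preferred value. They showed that no fair protocol is an *ex post* equilibrium, that is, an equilibrium for every fixed failure pattern and choice of preferences. Their main theorem gives a Nash equilibrium, which extends to a sequential one, if $f+1<n$ and the prior $\pi$ satisfies two conditions. *Uniformity* says that permuting the agents in a failure pattern preserves its probability. *Reachability* bounds certain conditional probabilities of losing information by $1/(2M)$, where $M$ is the number of agents not known to be faulty. They announce a variant for coalitions without proof, and observe that reachability becomes less plausible for large coalitions.

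Coalitions have been handled in other settings. Abraham, Dolev, and Halpern [2] and Harel et al. [7] assume that nobody fails, while Clementi et al. [5] allow faults that are present from the start. Bei, Chen, and Zhang [3] allow crashes during the run, but do not require fairness and consider only deviations that never endanger consensus. Ranchal-Pedrosa and Gramoli [10] study partial synchrony with agents who profit from disagreement. Closest to [6], Zhang, Shen, and Zhao [12] treat omission failures for one deviator, with $n>2f+1$ and a randomness assumption on failures. They list coalitions as an open problem.

Our main result, Theorem 4, drops uniformity, replaces reachability by an arbitrarily small lower bound $\delta$ on a conditional survival probability, and tolerates every coalition of fewer than $n-f$ agents. Members communicate through the network and may themselves crash. The protocol depends only on $n$, $f$, and $\delta$, uses no cryptography, and works for all utilities allowed in [6]. It takes $4f+6$ rounds if $\delta\ge f/n$. Theorem 5 shows that against one deviator no numerical condition is needed: full support is enough, if the timing of the protocol may depend on $\pi$.

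Both results rest on a guarantee that involves no prior. In the impossibility proof of [6], the only agent that prefers 1 crashes. Theorem 3 shows that the disappearance of an entire side is the only obstacle to ex post equilibrium. In particular, if each value is preferred by more than $f$ agents, our protocol is an exact equilibrium for every failure pattern. In the remaining cases, the gain can be made inversely proportional to the number of rounds. Theorem 1 shows that this rate and the coalition bound are optimal, and that exact equilibrium requires some condition on $\pi$.

Our hypotheses and those of [6] are not formally nested. We cover every prior whose crashes lie in the $f+1$ rounds used by their protocol. But our protocols run longer, and so need conditions on later rounds, which theirs never reaches.

We take three tools from [6]: a secret-shared coin opened in the last round, random tokens in place of signatures, and punishment by deciding $\bot$, together with the beliefs that make it credible. Raising a probability in small steps is an old idea in fair exchange [4]. The new ingredient is the organization of communication. Information that affects the odds is relayed only by the side that benefits from it. Moreover, an agent stays silent while others can report it as crashed, so a liar must act before seeing whether the lie will be exposed.

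Section 2 gives the model. Section 3 proves the impossibility results and then constructs the equilibria. Section 4 discusses limitations.

## 2 Model

We use the model of [6], extended to coalitions. The agents are $N=\{1,\dots,n\}$, and $1\le f\le n-2$ throughout. Each pair is joined by a private authenticated channel. In each round, an agent may first make a private, irrevocable decision in $\{0,1,\bot\}$, and then sends messages. All messages of a round are chosen before any is received. A $T$-round protocol ends with a last opportunity to decide after round $T$. To *broadcast* is to send the same message to every agent, including oneself.

A *failure* $(i,m,A)$ means that $i$ crashes in round $m$ and that its messages in that round reach only $A$. A *failure pattern* $F$ is a set of at most $f$ failures of distinct agents, who are called *faulty*. An agent is *up at $m$* if it does not crash before round $m$. The link from $i$ to $j$ is *open* in round $m$ if $i$ is up at $m+1$, or if $(i,m,A)\in F$ with $j\in A$. Exactly the messages sent on open links are received.

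Agent $i$ has a private preference $v_i\in\{0,1\}$, and is called a *$v_i$-agent*. A *context* is a pair $(F,\vec v)$. A *prior* $\pi$ is a distribution on the countable set of contexts. The context is independent of the agents' random choices.

A protocol $\sigma$ *solves fair consensus* if the following hold in every context.

- **Termination and Integrity:** with probability 1, each nonfaulty agent decides, and nobody decides twice.
- **Agreement:** the nonfaulty agents make the same decision.
- **Validity:** every decision is the preference of some agent.
- **Fairness:** if there are $c$ nonfaulty $b$-agents, the common decision is $b$ with probability at least $c/n$.

There is *consensus on $b$* if all nonfaulty agents decide $b$ and nobody decides $\bot$. Agent $i$ receives $\beta_{0i}$ for consensus on $v_i$, $\beta_{1i}$ for consensus on $1-v_i$, and $\beta_{2i}$ otherwise, where $\beta_{0i}>\beta_{1i}>\beta_{2i}$.

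The members of a coalition $K$ know their preferences $\vec v_K$ and may share randomness in advance. Their deviation $\tau$ is arbitrary, but during the run they communicate only over the network, subject to $F$. Agents outside $K$ follow $\sigma$ and are called *honest*. Adapting [1], we call $\sigma$ a *$k$-resilient $\pi$-Nash equilibrium* if no coalition of size at most $k$ has a deviation that, conditional on some $\vec v_K$ of positive probability, raises one member's expected utility and lowers none. For $k=1$, this is the $\pi$-Nash equilibrium of [6].

Suppose that $\sigma$ solves fair consensus. A member that prefers $b$ can benefit only if consensus on $b$ becomes more likely. Consensus on $1-b$ then becomes less likely, which hurts every member that prefers $1-b$. We therefore need only consider coalitions of $b$-agents, for some $b$. In a fixed context, define their *gain* by
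$$\Delta=\Pr[\text{consensus on }b\text{ with }\tau]-\Pr[\text{consensus on }b\text{ with }\sigma].$$
Member $i$'s expected utility rises by at most $(\beta_{0i}-\beta_{1i})\Delta$. To prove resilience, it suffices to show that the expected gain is nonpositive for each $\vec v$.

## 3 Impossibility Results and Equilibria

### 3.1 Three Impossibility Results

We first establish the limits on any protocol. Parts (a) and (b) make the message-discarding argument of [6] quantitative.

**Theorem 1.**

*(a) For every $T$-round fair consensus protocol, there is a context in which a coalition of fewer than $n-f$ agents can gain at least $f/(2nT)$ while preserving consensus.*

*(b) For every choice of utilities, there is a prior $\pi$ for which no fair consensus protocol is a $\pi$-Nash equilibrium.*

*(c) Under $\pi$, let $f$ fixed agents prefer 1 and crash independently with probability $\eta\in(0,1)$ per round, while the others prefer 0 and never crash. Then no fair consensus protocol is an $(n-f)$-resilient $\pi$-Nash equilibrium.*

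**Proof.** Let the agents in a set $L$ prefer 1, where $1\le|L|\le f$, and let those in $J=N\setminus L$ prefer 0. For $A\subseteq J$, let $p(m,A)$ be the probability of consensus on 1 when exactly the agents of $L$ crash, all in round $m$ and all reaching $A$.

Validity gives $p(1,\emptyset)=0$, since $J$ cannot distinguish this context from one where everyone prefers 0. Indistinguishability also gives $p(m,J)=p(m+1,\emptyset)$. In the context defining $p(m,J)$, the agents in $J$ see a failure-free run through round $m$. Termination and Fairness therefore give
$$\liminf_{m\to\infty}p(m,J)\ge |L|/n. \tag{1}$$
For a $T$-round protocol, they give $p(T,J)\ge|L|/n$. If the agents of $K\subseteq A$ discard the round-$m$ messages from $L$ and otherwise follow the protocol, consensus is still reached, and they gain $p(m,A)-p(m,A\setminus K)$.

(a) Take $|L|=f$ and split $J$ into nonempty sets $K_1,K_2$. In each round, pass from $A=\emptyset$ to $K_1$ and then to $J$. These $2T$ steps raise $p$ from 0 to at least $f/n$. One step raises it by at least $f/(2nT)$, and $K_1$ or $K_2$ can undo that step.

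(b) Take $L=\{l\}$, and put
$$\Lambda=\max_j\frac{\beta_{0j}-\beta_{2j}}{\beta_{0j}-\beta_{1j}},\qquad \gamma=\frac1{\Lambda n^3},\qquad H=\sum_{s=1}^{n-1}\frac1s.$$
Let $(\lambda_m)_{m\ge1}$ be the probability distribution with $\lambda_{m+1}=\gamma2^{-m-1}\lambda_m$. Then $\sum_{m'>m}\lambda_{m'}\le\gamma2^{-m}\lambda_m$. For nonempty $A\subseteq J$, put
$$\nu(A)=\frac{1}{H\,|A|\binom{n-1}{|A|}},$$
and give the pattern $\{(l,m,A)\}$ probability $\lambda_m\nu(A)$.

Suppose that $j$ discards $l$'s round-$m$ message. This has no effect if $l$ crashes earlier, and costs at most $\beta_{0j}-\beta_{2j}$ if $l$ crashes later. Equilibrium thus requires
$$\sum_{A\ni j}\nu(A)\bigl(p(m,A)-p(m,A\setminus\{j\})\bigr)\le\Lambda\gamma2^{-m}.$$
Sum over $j\in J$. If $\bar p_s$ is the average of $p(m,A)$ over sets of size $s$, these sets contribute $(\bar p_s-\bar p_{s-1})/H$ to the left side. Hence
$$p(m,J)-p(m,\emptyset)\le H(n-1)\Lambda\gamma2^{-m}.$$
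Summing over rounds gives $p(m,J)\le H(n-1)/n^3<1/n$ for every $m$, contradicting (1).

(c) By (1), consensus on 1 has positive probability. If the $n-f$ nonfaulty agents send the prescribed messages but always decide 0, they obtain consensus on 0 with probability 1. ∎

### 3.2 Obtaining Resilient Equilibria

#### 3.2.1 A first attempt

Suppose that the 1-agents count themselves, prove their number $a$ to the others, and then everyone decides 1 with probability $a/n$. No 1-agent wants to suppress a proof, and no 0-agent is asked to relay one.

This fails when one side disappears. If all 1-agents crash, their count may reach only some 0-agents. If no 0-agent is ever heard from, deciding 0 may violate Validity. We therefore add $R$ cycles of roll calls. A side's chance of winning is multiplied by the fraction of cycles in which the other side finds it present.

#### 3.2.2 The protocol

Fix an integer $R\ge1$. A *roll call* is a triple $e=(l,c,x)\in N\times\{0,1\}\times\{1,\dots,R\}$. It asks whether $l$ is a surviving $c$-agent in cycle $x$. A *schedule* assigns it a starting round $t(e)\ge2f+3$, strictly increasing in $x$ for each $(l,c)$. Its *window* consists of rounds $t(e),\dots,t(e)+f+1$. Let $T$ be the last round of any window.

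The protocol $\sigma^{R,t}$ has four parts. Any part of a message that does not fit this description is ignored.

**Coin.** Fix a prime $q>nR$. Agent $i$ draws $y_i$ uniformly from $\{0,\dots,nR-1\}$. Following Shamir [11], it draws a uniform polynomial $g_i$ over $\mathbb F_q$ of degree less than $n-f$ with $g_i(0)=y_i$.

1. In round 1, $i$ sends the share $g_i(j)$ to each $j$. It lets $B_i$ be the set of agents from which it receives a share.
2. In each of rounds $2,\dots,f+1$, it broadcasts $B_i$ and intersects $B_i$ with all sets received.
3. In round $T$, it broadcasts the shares that it holds.
4. For $j\in B_i\setminus\{i\}$, it interpolates $g_j(0)$ from the $n-f$ lowest-numbered agents that reported a share of $g_j$. Call the result $\hat y_j\in\{0,\dots,q-1\}$, or put $\hat y_j=0$ if there are too few reports. It sets
$$Y_i=\Bigl(y_i+\sum_{j\in B_i\setminus\{i\}}\hat y_j\Bigr)\bmod nR.$$

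**Census.** A *certificate* consists of a name in $N$ and $n$ entries, each a token or a blank.

1. In round $f+1$, each $i$ sends each $j$, including itself, an independent uniform token $z_{ij}\in\{1,\dots,nR\}$.
2. A 1-agent $j$ starts with the set $C_j$ containing just the certificate $(j;z_{1j},\dots,z_{nj})$, with blanks for missing tokens. A 0-agent starts with $C_j=\emptyset$.
3. In each of rounds $f+2,\dots,2f+2$, every 1-agent broadcasts its set and adds all certificates received. In these rounds, 0-agents send nothing and ignore everything.

**Roll call $e=(l,c,x)$.** Write $t=t(e)$. The *jurors* of $e$ are the $(1-c)$-agents.

1. If $v_l=c$, then $l$ broadcasts $\mathrm{ping}(e)$ in rounds $t$ and $t+f+1$. If $c=1$, the ping carries $C_l$, and each 0-agent that receives it adds these certificates to its own set.
2. A juror becomes *alarmed* if it misses the first ping, or receives $\mathrm{alarm}(e)$ from anyone in rounds $t+1,\dots,t+f$. It then broadcasts $\mathrm{alarm}(e)$ in every remaining round of the window.
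3. The roll call *passes* at a juror that never becomes alarmed.
4. An agent of either preference *objects* if it receives $\mathrm{alarm}(e)$ in rounds $t+1,\dots,t+f+1$ and also receives from $l$, after round $t$, a ping for any roll call $(l,c,x')$. Objecting does not change the messages it sends.

Cycle $x$ *counts* at $i$ if some roll call $(l,1-v_i,x)$ passes at $i$. Let $d_i$ be the number of cycles that count at $i$, and let $a_i$ be the number of distinct names in $C_i$ after round $T$.

**Decision.** After round $T$, agent $i$ decides $\bot$ if it objects, or if $C_i$ contains a certificate with some name $j$ whose $i$th entry is not $z_{ij}$. Otherwise it computes
$$\theta_i=\begin{cases}a_id_i&\text{if }v_i=0,\\ nR-(n-a_i)d_i&\text{if }v_i=1,\end{cases}$$
and decides 1 if $Y_i<\theta_i$, and 0 if not.

**Theorem 2.** *For every $R$ and every schedule, $\sigma^{R,t}$ solves fair consensus.*

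**Proof.** An agent that crashes after round $T$ behaves like a nonfaulty one, so we may delete such failures. We use the standard flooding observation [9]. If participants repeatedly broadcast sets and take unions (or intersections), then after a round with no crash, all surviving participants hold the same set, which never changes again.

One of rounds $1,\dots,f+1$ has no crash, so the nonfaulty agents obtain the same set $B$. It contains all of them, and each of them holds a share from every member of $B$. Since there are at least $n-f$ of them, they all compute the same uniform value $Y=\sum_{j\in B}y_j\bmod nR$.

Likewise, the 1-agents that are up at $2f+3$ hold the same certificates. Let $S$ be the set of names in them, with $S=\emptyset$ if there is no such agent, and put $a=|S|$. The set $S$ depends only on the context. It consists of 1-agents and includes every nonfaulty one. A nonfaulty 1-agent has $a_i=a$, as does a nonfaulty 0-agent with $d_i>0$. All tokens of a nonfaulty agent were delivered, so its certificate check succeeds.

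An alarm for $e=(l,c,x)$ is sent only if $v_l\ne c$ or $l$ crashes by round $t(e)$. Thus nobody objects. If $l$ does not crash in round $t(e)$, all surviving jurors start in the same state. If it does, one of the next $f$ rounds has no crash. Either way, the nonfaulty jurors agree on whether $e$ passes.

There are now three cases.

- Both sides have nonfaulty members. Every cycle counts at every nonfaulty agent, so $\theta_i=aR$.
- Only 0-agents are nonfaulty. They share a value $d$, and $\theta_i=ad\le aR$. They decide 1 only if $a>0$, in which case a 1-agent exists.
- Only 1-agents are nonfaulty. They share a value $d$, and $\theta_i=nR-(n-a)d\ge aR$. They decide 0 only if $d>0$, in which case a 0-agent exists.

Agreement and Validity follow. So does Fairness, since there are at most $a$ nonfaulty 1-agents and at most $n-a$ nonfaulty 0-agents. Termination and Integrity are immediate. ∎

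#### 3.2.3 Deviations in a fixed context

Fix a context, a coalition $K$ of $b$-agents with $|K|<n-f$, and a deviation. Choose any nonfaulty $h\notin K$. Such an agent exists by the bound on $|K|$.

The *reference run* is the run in this context in which nobody deviates. Which jurors are alarmed in it, and which names each agent holds, do not depend on the random choices. Let $P$ be its probability of consensus on $b$. A cycle is *lost* if it counts at $h$ in the reference run but not in the deviating run. We use two events of the deviating run:

- $O$: agent $h$ objects.
- $E$: we have $v_h=b$, some cycle is lost, and $h$ does not object.

The following lemma reduces all deviations to these two events.

**Lemma 1.**

*(a) If $E$ occurs, exactly one cycle $x$ is lost, and every $(1-b)$-agent $l$ crashes no later than the last round of the window of $(l,1-b,x)$.*

*(b) The gain satisfies*
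$$\Delta\le\frac f{nR}\Pr[E]-P\Pr[O].$$

**Proof.** (a) Let $x$ be the first lost cycle and let $l$ be a $(1-b)$-agent. Agent $h$ is alarmed for $e=(l,1-b,x)$, so it receives its own alarm. As it does not object, it receives no ping from $l$ after round $t(e)$. Since $l$ is honest, the links that would carry these pings to $h$ are closed.

This applies to the second ping of $e$, so $l$ has crashed by then. It also applies to the first ping of $(l,1-b,x')$ for every $x'>x$. Hence no later cycle counts even in the reference run.

(b) Consensus on $b$ requires $h$ to decide $b$. We bound the probability of this in four steps.

*Step 1: the coin.* Let $X$ consist of all random choices other than $g_h$ and $y_h$, together with the shares $(g_h(j))_{j\in K}$. There are fewer than $n-f$ such shares, so $y_h$ is uniform given $X$.

Honest agents use their shares of $g_h$ only in round $T$, too late to affect any message of $K$. Agent $h$ ignores reports about $g_h$. Consequently, $X$ determines $O$, $E$, $\theta_h$, the outcome of $h$'s certificate check, and $Y_h-y_h\bmod nR$. In particular, $Y_h$ is uniform given $X$.

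Let $\psi$ be the probability that $h$ decides $b$ given $X$. Let $S$, $a$, and $d=d_h$ refer to the reference run. Put $w=a$ if $b=1$, and $w=n-a$ if $b=0$. Define $w'$ and $d'$ in the same way from $a_h$ and $d_h$ in the deviating run. Then $\psi=0$ on $O$, and the decision rule gives
$$P=\frac{wd}{nR},\qquad \psi\le\frac{w'd'}{nR}\qquad\text{if }v_h\ne b, \tag{2}$$
$$P=1-\frac{(n-w)d}{nR},\qquad \psi\le1-\frac{(n-w')d'}{nR}\qquad\text{if }v_h=b. \tag{3}$$
If $P=1$, part (b) is immediate. We may therefore assume that $d>0$ when $v_h=b$.

*Step 2: the census.* Let $\Phi$ be the event that $b=1$ and $C_h$ contains a name outside $S$. We claim that $w'\le w$ outside $\Phi$. This is clear if $b=1$.

If $b=0$, all 1-agents are honest. By induction on rounds, each holds at least the names that it holds in the reference run. This gives $a_h\ge a$ if $v_h=1$. If $v_h=0$, then $d>0$, so $h$ receives a ping from a 1-agent in both runs. Again $a_h\ge a$, which proves the claim.

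*Step 3: the roll calls.* Suppose that $v_h\ne b$. All jurors of a roll call $(l,b,x)$ are honest. A juror that misses its first ping in the reference run also misses it in the deviating run, because either the link is closed or $l$ is an honest agent with $v_l\ne b$. By induction, every juror alarmed in the reference run is alarmed at least as early in the deviating run. Thus $d'\le d$, and (2) gives $\psi\le P$ outside $\Phi$.

Suppose instead that $v_h=b$ and that neither $O$ nor $\Phi$ occurs. If $E$ does not occur, then $d'\ge d$, and (3) gives $\psi\le P$. If $E$ occurs, part (a) gives $d'\ge d-1$ and shows that all nonfaulty agents are $b$-agents. Hence $w\ge n-f$, and (3) gives $\psi\le P+f/(nR)$.

*Step 4: forged certificates.* It remains to consider $\Phi\setminus O$, so let $b=1$. Write $Z=(z_{hj})_{j\notin S}$, and let $X'$ be the rest of $X$. We show that $X'$ determines $C_h$, $O$, and $E$.

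During the census, call a 1-agent *marked* if at that time it holds a name outside $S$ in the reference run. Every 1-agent that receives a component of $Z$ in round $f+1$ is marked. In rounds $f+2,\dots,2f+2$, the 0-agents are honest and silent, and an open link from a marked agent to a 1-agent makes the latter marked. Agent $h$ does not use $Z$ between issuing the tokens and its final check.

By induction, nothing received by an unmarked 1-agent depends on $Z$, whatever messages the coalition uses. All 1-agents that are up at $2f+3$ are unmarked. The 0-agents have ignored the tokens and census messages they received. Therefore no message delivered from round $2f+3$ on depends on $Z$, as required.

Given $X'$ in $\Phi\setminus O$, some certificate in $C_h$ must match an independent uniform token. So $h$ decides $b$ with conditional probability at most $1/(nR)$. If $P>0$, this is at most $P$, because $P$ is a multiple of $1/(nR)$. If $P=0$, Fairness forces $v_h=0$. We then have $d=0$, since $d>0$ would imply $a>0$. Step 3 gives $d'=0$, so $\psi=0$.

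Together, the four steps give
$$\Pr[h\text{ decides }b]\le P\,(1-\Pr[O])+\frac f{nR}\Pr[E].\qquad∎$$

**Theorem 3.** *Under $\sigma^{R,t}$, in every context, a coalition of fewer than $n-f$ agents who prefer $b$ gains at most $f/(nR)$. Its gain is nonpositive unless all $(1-b)$-agents are faulty and one of them, say $l$, crashes inside the window of a roll call $(l,1-b,x)$.*

*In particular, for every $T>3f+3$, there is a $T$-round fair consensus protocol in which such coalitions gain at most $f/(n(T-3f-3))$.*

**Proof.** The first bound follows from Lemma 1(b), and a positive gain requires $E$ to be possible. In the lost cycle, some roll call $(l,1-b,x)$ passes at $h$ in the reference run. Thus $l$ is a $(1-b)$-agent that is up when this window starts, and Lemma 1(a) gives the second claim. For the last claim, take $R=T-3f-3$ and $t(l,c,x)=2f+2+x$. ∎

Theorem 3 already gives an $(n-f-1)$-resilient equilibrium for every prior whose crashes all occur in the first $2f+2$ rounds.

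#### 3.2.4 An exact equilibrium for coalitions

Let $0<\delta\le1$. Call $\pi$ *$\delta$-unpredictable* if the following holds for every agent $l$ and round $m$. Conditional on the preferences, on the failures of all other agents, and on $l$ being up at $m$, the probability that $l$ is up at $m+f+2$ is at least $\delta$. Only conditioning events of positive probability are considered.

For example, let the agents fail independently, each according to its own law, and condition on there being at most $f$ failures. If each agent's crash probability per round is at most $\eta<1$, this prior is $(1-\eta)^{f+2}$-unpredictable. The sets reached by crashing agents can have arbitrary distributions. The prior in Theorem 1(c) is of this kind, so the coalition bound below is optimal for every $\delta<1$.

**Theorem 4.** *Let*
$$R=\max\left\{1,\left\lceil\frac{f(1-\delta)}{(n-f)\delta}\right\rceil\right\}.$$
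*There is a fair consensus protocol with $2f+2+2R(f+2)$ rounds that is an $(n-f-1)$-resilient $\pi$-Nash equilibrium for every $\delta$-unpredictable prior $\pi$ and all utilities with $\beta_{0i}>\beta_{1i}>\beta_{2i}$. If $\delta\ge f/n$, it has $4f+6$ rounds.*

We need one more definition. Fix a roll call $e=(l,1-b,x)$ starting in round $t$. For $t\le m\le t+f$, call a $b$-agent *clear at $m$* if it is up at $m+1$ and is not alarmed for $e$ at the end of round $m$ in the *reference* run. The alarm rule implies three facts.

- **(C1)** An agent clear at $t$ receives the first ping of $e$ in the reference run.
- **(C2)** If $j$ is clear at $m>t$, then $j$ and every $b$-agent with an open link to $j$ in round $m$ are clear at $m-1$.
- **(C3)** If $e$ passes at $h$ in the reference run, then $h$ is clear at $t+f$.

**Proof of Theorem 4.** Give the $2R$ pairs $(c,x)$, in order of $x$, consecutive disjoint windows $W(c,x)$ starting in round $2f+3$. All $n$ roll calls $(l,c,x)$ use $W(c,x)$.

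Fix a coalition $K$ of $b$-agents with $|K|<n-f$, a deviation, the preferences $\vec v$, and all random choices. The run is now determined by $F$. Write $\pi(F)$ for $\pi(F,\vec v)$. Let $h$ be the least nonfaulty $b$-agent outside $K$ if there is one, and otherwise the least nonfaulty agent outside $K$.

Let $\mathcal E$ and $\mathcal O$ be the sets of patterns in which $E$ and $O$ occur. By Lemma 1(b), after averaging over the random choices, it suffices to prove
$$\frac f{nR}\,\pi(\mathcal E)\le\sum_{F\in\mathcal O}\pi(F)P(F). \tag{4}$$

Label each $F\in\mathcal E$ by a triple $\alpha=(G,l,x)$. Here $x$ is the lost cycle, $l$ is the least agent for which $e=(l,1-b,x)$ passes at $h$ in the reference run, and $G$ is $F$ without $l$'s failure. Among the patterns that agree with $G$ on all agents other than $l$, define two sets:

- $\mathrm{In}(\alpha)$ contains those in which $l$ crashes during $W(1-b,x)$.
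- $\mathrm{Out}(\alpha)$ contains those in which $l$ crashes later or never.

By Lemma 1(a), $F\in\mathrm{In}(\alpha)$. Unpredictability gives
$$\pi(\mathrm{In}(\alpha))\le\frac{1-\delta}{\delta}\,\pi(\mathrm{Out}(\alpha)). \tag{5}$$

*Claim 1. If $\alpha$ labels $F$ and $F'\in\mathrm{Out}(\alpha)$, then $F'\in\mathcal O$ and $P(F')\ge(n-f)/n$.*

All $(1-b)$-agents are faulty in $F$, so $F$ has at least $n-f$ nonfaulty $b$-agents. The pattern $F'$ has the same nonfaulty $b$-agents. It therefore has the same $h$, and Fairness gives the bound on $P(F')$.

Let $t=t(e)$, and define clear agents using $F$. We show that an agent clear at $m$ has the same history through round $m$ in the deviating runs under $F$ and $F'$. The runs agree before round $t$. In round $t$, they differ only in who receives $l$'s ping, so (C1) gives the base case. In rounds $t+1,\dots,t+f$, all $(1-b)$-agents are silent, and the links from $b$-agents are the same in both patterns. Thus (C2) gives the inductive step.

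By (C3), this applies to $h$ through round $t+f$. Agent $h$ is alarmed for $e$ in the deviating run under $F$, hence also under $F'$. Under $F'$, it receives both its own alarm and $l$'s second ping, and so it objects.

*Claim 2. The sets $\mathrm{Out}(\alpha)$ for distinct labels are disjoint.*

Suppose that $F'$ lies in the sets for labels $(G,l,x)$ and $(G',l',x')$, with $x\le x'$. By Lemma 1(a), all $(1-b)$-agents other than $l$ crash in $F'$ by the end of $W(1-b,x)$. Since $l'$ does not, we have $l'=l$, and hence $G'=G$. If $x<x'$, a pattern labelled $(G,l,x')$ belongs to $\mathrm{Out}(G,l,x)$. By Claim 1 it belongs to $\mathcal O$, which is disjoint from $\mathcal E$. So $x=x'$.

Let $Q$ be the total probability of these disjoint sets. By (5), the left side of (4) is at most $\frac{f(1-\delta)}{nR\delta}Q$. By Claim 1, the right side is at least $\frac{n-f}{n}Q$. The choice of $R$ gives (4). ∎

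#### 3.2.5 Priors with full support

Unpredictability can fail when crashes are strongly correlated. We now allow such priors by letting the schedule depend on $\pi$.

Call $\pi$ *closed under late truncation* if there is a round $t_0$ with the following property. For every $t\ge t_0$, deleting all failures in rounds $t$ and later from a context of positive probability gives a context of positive probability. This holds for every prior with full support, and for every prior with bounded crash times.

**Theorem 5.** *If $\pi$ is closed under late truncation, there is a schedule for which $\sigma^{1,t}$ is a $\pi$-Nash equilibrium for all utilities with $\beta_{0i}>\beta_{1i}>\beta_{2i}$. The same protocol is $(n-f-1)$-resilient if each coalition's utilities are evaluated conditional on none of its members being faulty.*

**Proof.** List the $2n$ roll calls as $e_1,\dots,e_{2n}$. We choose their starting rounds $t_s$ inductively. Put $u_0=2f+2$ and $u_s=t_s+f+1$.

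For $t>u_{s-1}$, the *record* of a context at $t$ is $r=(\vec v,F_0,U)$. Here $F_0$ contains the failures through round $u_{s-1}$, and $U$ is the set of agents up at $t$. The possible records lie in a finite set that does not depend on $t$.

Let $\rho(r)$ be the probability that the preferences are $\vec v$, the failures through round $u_{s-1}$ are $F_0$, and the set of *nonfaulty* agents is $U$. Let $\rho^*$ be the least positive value of $\rho$. Let $\varepsilon_t$ be the probability of a crash in round $t$ or later. Since failure patterns are finite, $\varepsilon_t\to0$. Choose $t_s>\max(t_0,u_{s-1})$ with $\varepsilon_{t_s}\le\rho^*/n$.

Split the contexts with record $r$ at $t_s$ into $\mathcal Q_r$, those with no crash from $t_s$ on, and $\mathcal D_r$, the rest. If the record has positive probability, truncation gives $\rho(r)>0$. Then $\pi(\mathcal Q_r)\ge\rho^*-\varepsilon_{t_s}\ge(n-1)\varepsilon_{t_s}$. Thus, for every record,
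$$\pi(\mathcal Q_r)\ge(n-1)\,\pi(\mathcal D_r). \tag{6}$$

Fix a coalition $K$ of $b$-agents with $|K|<n-f$, a deviation, $\vec v$, and all random choices. Let $h$ be the least nonfaulty agent outside $K$. For the first assertion, $|K|=1$ and we consider all failure patterns. For the second, we consider only patterns in which no member is faulty.

Between windows, honest agents send nothing and ignore everything. If $K\subseteq U$, the record at $t_s$ therefore determines the members' histories and the states of the honest agents in $U$. In particular, it determines the continuation in which nobody else crashes. Call the record *hostile* if all of the following hold:

- $K\subseteq U$;
- $e_s=(l,1-b,1)$ for a $(1-b)$-agent $l\in U$;
- in that continuation, a member sends $\mathrm{alarm}(e_s)$ to an honest $b$-agent in $U$ during rounds $t_s+1,\dots,t_s+f$.

If $r$ is hostile, then $O$ occurs throughout $\mathcal Q_r$. Indeed, the honest recipient broadcasts the alarm in round $t_s+f+1$, when $l$ broadcasts its second ping. In these contexts the members are nonfaulty, so $P\ge1/n$.

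Conversely, suppose that $E$ occurs. Choose $e_s=(l,1-b,1)$ that passes at $h$ in the reference run. Then $l$ is a $(1-b)$-agent in $U$, and by Lemma 1(a) it crashes during this window. Moreover, $K\subseteq U$. Otherwise the single deviator would already have crashed, and the roll call would proceed as in the reference run.

We claim that the record at $t_s$ is hostile. If it is not, the only honest message in rounds $t_s,\dots,t_s+f$ of the crash-free continuation is $l$'s first ping. We prove two statements about the actual deviating run, by induction on $m$:

- Honest agents clear at $m$ are not alarmed for $e_s$ at the end of round $m$.
- Members clear at $m$ have the same history through round $m$ as in the crash-free continuation.

The base case is (C1). For the step, (C2) shows that a clear agent can hear only from agents clear in the preceding round, since the $(1-b)$-agents are silent. The honest ones among these are silent too. The members among them send what they send in the continuation, which includes no alarm to an honest juror in $U$. Finally, all links from members to a clear member are open, because either it is the only member or all members are nonfaulty. This completes the induction. By (C3), $e_s$ passes at $h$ in the deviating run, contradicting $E$.

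The record at $t_s$ determines all earlier records. Grouping contexts by their first hostile record therefore gives disjoint sets $\mathcal Q_r\cup\mathcal D_r$. Every context under consideration in which $E$ occurs belongs to one of these sets $\mathcal D_r$. By (6),
$$\sum_r\Bigl(\frac fn\,\pi(\mathcal D_r)-\frac1n\,\pi(\mathcal Q_r)\Bigr)\le0.$$
Averaging over the random choices and applying Lemma 1(b) completes the proof. ∎

### 3.3 Sequential Equilibria

A profile and a system of beliefs form a *$\pi$-sequential equilibrium* [6, 8] if two conditions hold. The beliefs are limits of the conditional distributions induced by $\pi$ and by completely mixed profiles converging to the given one. Given these beliefs, each agent best responds at every information set.

As in [6], we take the sets of possible messages to be finite. The game with $T$ rounds is then finite, once contexts that differ only in the details of crashes after round $T$ are identified. We use the idea from [6] that an agent who observes a deviation believes that someone has already decided $\bot$. This relies on their convention that $\bot$ destroys consensus even if the agent who decided it later crashes.

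**Theorem 6.** *If $\sigma=\sigma^{R,t}$ is a $\pi$-Nash equilibrium, there is a $\pi$-sequential equilibrium whose profile $\sigma'$ agrees with $\sigma$ at every history at which the acting agent has itself followed $\sigma$. In particular, the equilibria of Theorems 4 and 5 can be made sequential while keeping all their stated properties.*

**Proof.** By perfect recall, we may regard each $\sigma_i$ as a behavior strategy. Call an information set of $i$ *compliant* if $i$'s past actions have positive probability under $\sigma_i$. Call it *plausible* if it has positive probability under $\pi$, $\sigma_{-i}$, and some strategy of $i$. The conditional distribution on a plausible set does not depend on which such strategy is used.

At compliant sets, let $\sigma'_i=\sigma_i$. At other plausible sets where $i$ has not decided $\bot$, choose a best action against $\sigma_{-i}$ by backward induction. Everywhere else, mix uniformly. An agent following $\sigma'_i$ visits only compliant sets. So replacing $\sigma$ by $\sigma'$ changes no distribution on runs, even when other agents deviate.

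Perturb $\sigma'$ as follows. At every information set, with probability $\epsilon^n$, choose a uniform action. In addition, at the first move, with probability $\epsilon$, choose uniformly among the actions that include deciding $\bot$. Take the beliefs to be a subsequential limit as $\epsilon\to0$.

At a plausible set, these beliefs are the conditional distribution just described. If the set is also compliant, it has positive probability under $\sigma$, so the Nash property gives optimality. If it is not compliant, backward induction gives optimality, unless $i$ has decided $\bot$, in which case every continuation is optimal.

Now let $I$ be an information set of $i$ that is not plausible. Weight each history in $I$ by the probability of its context and of the other agents' actions. We omit $i$'s own factor, which is constant on $I$. Every history in $I$ includes a deviation by another agent. If no other agent has decided $\bot$, the history therefore has weight $O(\epsilon^n)$.

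On the other hand, take any history in $I$ and modify it so that all other agents decide $\bot$ in their first move but send the same messages throughout. Decisions are private, so the new history is in $I$. Since agents mix uniformly after such a decision, its weight is $\Omega(\epsilon^{n-1})$. In the limit, $i$ is thus certain that someone has decided $\bot$. Every continuation gives it $\beta_{2i}$, so $\sigma'_i$ is optimal. ∎

## 4 Discussion

For binary preferences, a prior is needed only to deter one kind of lie: a report that the last agents of the other side have already crashed. The deterrent is the chance that one of them is still alive. This requires no symmetry among agents, and extra rounds compensate when the chance is small.

Several questions remain open. Our fastest protocol in Theorem 4 takes $4f+6$ rounds, and we do not know whether $f+1$ suffice under the same condition. The running time in Theorem 5 depends on the prior, and its guarantee for coalitions is conditional on their members being nonfaulty. The difficulty is that one member's crash may tell the others when an opponent will crash. Theorem 6 gives sequential rationality for individual agents only.

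Finally, we use two features of the model in an essential way. The analysis of the census assumes that coalitions have no channel outside the network. The protocol also divides the agents into two opposing sides, so an extension to more than two values would need a further idea.
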